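\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{\sc Theorem}
\newtheorem{prop}{\sc Proposition}
\newtheorem{lemma}{\sc Lemma}
\theoremstyle{definition}
\newtheorem{defn}{\sc Definition}
\newtheorem{assumption}{\sc Assumption}
\newtheorem{obs}{\sc Observation}
\newtheorem{example}{\sc Example}
\newcommand{\head}[1]{\medskip\noindent\textsc{#1:}}

\begin{document}
\title{\sc Two-Sided Incomplete Information and Matching of Likes: A Reversible Blocking Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study matching without transfers when both sides have private information and partners learn about each other by being matched. A pair that leaves its partners looks one step ahead: the former couples, now informed, may reunite at no cost. Firms share a ranking of $L$ worker types, while workers' preferences are arbitrary. If it is common knowledge that nobody makes a weakly dominated choice about the rematch at hand, then, whatever the initial matching and the agents' beliefs, no complete information blocking pair lasts for more than $L^2/4$ rounds of offers. The market therefore reaches a complete information stable matching. The bound is asymptotically exact, and the conclusion can fail if rematching is final or if firms' rankings differ. When both sides prefer higher types, the limit is assortative and a one-shot Bayesian version of the result survives small rematching costs. If types are also distinct, no misreport to a mechanism yields a lasting gain.
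\end{abstract}

\section{Introduction}

In the model of Gale and Shapley (1962), a market in which everybody prefers a partner of higher type has only assortative stable matchings. It is natural to ask whether this prediction survives when types are private. Liu, Mailath, Postlewaite and Samuelson (2014) show that it does if only workers have private information, wages are flexible, and match values are monotone and supermodular. Without wages, the fear of a bad draw can hold almost any matching in place.

Dimitrov and Majumdar (2025) look for a substitute for wages in the fact that a firm learns the type of the worker it hires. In their model a misreport is worthless if the resulting matching is blocked, and they use announcements and a restriction on firms' beliefs to argue that it will be. They also show that their mechanism fails when firms' types are private as well. A firm may then know that it was deceived and yet find no worker who trusts it enough to move.

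In the present paper, we extend to blocking pairs the foresight that their model gives to a misreporting worker. Suppose that a firm and a worker leave their partners, who are then matched with each other. Each of the four has now seen both alternatives. If a former couple would rather be together again, it blocks the new matching with full knowledge, and the exchange is undone. We call an exchange followed by this possible reunion a \emph{trial}, and let agents evaluate a trial by its result. Nobody has a right to return. An agent who leaves a good partner may find that the partner has met someone better.

Our main result, Theorem \ref{main}, says that this one step of foresight restores complete information stability. We assume that firms agree on the ranking of $L$ worker types, and that a worker's type is known to her and to her employer. Workers' preferences are unrestricted, and a worker need not know how she would like a firm that she has not tried. Matchings are public, while offers may be private. The only behavioral assumption is that agents are commonly known to respect weak dominance: they agree to a trial that may help and cannot hurt, and refuse one that may hurt and cannot help. Then no complete information blocking pair lasts for more than $\lfloor L^2/4\rfloor$ rounds, however large the market. The result needs no prior, no equilibrium selection and no information about types from a designer. Proposition \ref{slow} shows that the bound is exact up to a term linear in $L$.

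The remaining results concern markets in which both sides prefer higher types. If types are distinct, every mechanism followed by such rematching ends in the true assortative matching, whatever the reports. With one more step of dominance reasoning by outsiders, no coalition can secure better eventual partners for its members, even by behaving arbitrarily during rematching (Theorem \ref{impl}). Finally, we replace dominance by Bayesian equilibrium in a single encounter on a finite state space. A pair that blocks with probability bounded away from zero has an equilibrium in which it profitably rematches, even when offers and trials carry small costs (Theorem \ref{cost}).

\subsection{Two Examples}

In both examples there are two couples, $(i_1,j_1)$ and $(i_2,j_2)$. Firm $i$ has type $f(i)$, worker $j$ has type $w(j)$, and everybody prefers higher types. Each couple initially knows only its own types. In every round, each firm may make a private offer to the other firm's worker.

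\begin{example}\label{ex1}
Both $i_2$ and $j_2$ are known to be of type $2$. Firm $i_1$ and worker $j_1$ have been matched because both reported type $3$, but $(f(i_1),w(j_1))$ may be any of $(3,3)$, $(3,1)$, $(1,3)$ and $(1,1)$. At $(3,1)$ the worker has lied, and $(i_1,j_2)$ blocks.

Suppose first that exchanges are final. Firm $i_1$ approaches $j_2$ exactly when its own worker is of type $1$. Worker $j_2$ gains at $(3,1)$ and loses at $(1,1)$, so she may reasonably refuse. Firm $i_2$ does not know the type of $j_1$ and may reasonably make no offer. The lie then survives forever. No announcement of the reports helps, since they are the same at all four states.

Now let the agents foresee reunions. At $(1,1)$, both $i_2$ and $j_2$ are disappointed by the exchange and return to each other. The only state at which $j_2$ can lose is $(1,3)$, and there $i_1$ knows that it would lose too and makes no offer. Hence $j_2$ accepts, and the lie is corrected in the first round.
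\end{example}

\begin{example}\label{ex2}
Reunions do not make trials safe. Let $w(j_1)\in\{1,3\}$, $w(j_2)\in\{2,4\}$ and $f(i_k)=5-w(j_k)$. The matching is negatively assortative at every state, so no trial is ever undone. Write a state as $(w(j_1),w(j_2))$. At $(3,2)$ the pair $(i_2,j_1)$ blocks, but the firm fears $(1,2)$ and the worker fears $(3,4)$.

Consider the other pair. If its worker is of type $1$, firm $i_1$ cannot lose and makes an offer in every round. If its worker is of type $3$, it makes at most one offer: $j_2$ accepts whenever she is of type $4$, so a refusal tells the firm that it would lose. Thus $j_2$ accepts a second offer even when she is of type $2$. After two rounds without a change, everybody can exclude $(1,2)$. At $(3,2)$, firm $i_2$ is now safe and makes an offer. As it would never do so while holding a worker of type $4$, worker $j_1$ accepts.
\end{example}

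\subsection{Related Literature}

The closest paper is Dimitrov and Majumdar (2025), from which we take the environment and the idea that a deviation should be judged by whether it is subsequently blocked. Their negative example for two-sided information remains valid under their notion of blocking. Ours differs in that agents reason by weak dominance, draw inferences from offers and from inaction, and foresee reunions. Example \ref{ex1} shows that the last feature is indispensable.

Inference from the absence of blocking goes back to Liu et al.\ (2014), and Pomatto (2022) gives it a forward induction foundation. Bikhchandani (2017) studies the case without transfers, and Chen and Hu (2023) define stability when both sides have private information. Chen and Hu (2020) extend the paths to stability of Roth and Vande Vate (1990) to one-sided private information, with an incomplete information stable state as the limit. Our limit is stable under \emph{complete} information. Lazarova and Dimitrov (2017) let agents block whenever a gain is possible, and Shah, Ferguson and Marden (2024) prescribe rules of experimentation. Our agents may refuse every risk. Mishra (2025) obtains sorting by giving a blocking pair a credible test of types before it moves, whereas here one must leave a partner in order to try another. Mishra also reports conditions for sorting under two-sided asymmetric information due to Park (2025), a paper that we know only through that account.

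Several of our tools are borrowed. The exchange of partners is that of Knuth (1976), and looking past a deviation to its sequel is the theme of farsighted stability (Chwe, 1994). The inductions resemble unraveling (Milgrom, 1981) and the dialogues of Geanakoplos and Polemarchakis (1982). The self-selection of blocking types in Section 4 follows Dutta and Vohra (2005) and Liu (2020).

Section 2 sets up the model. Section 3 states the sorting theorem and its consequences for mechanisms, Section 4 treats costly trials, and Section 5 concludes. The longer proofs are in the Appendix.

\section{Preliminaries}

There are $n$ firms and $n$ workers, forming the sets $I$ and $J$. A \emph{matching} $\mu$ divides them into $n$ couples, and $\mu(k)$ is the partner of agent $k$. Uncertainty is described by an arbitrary set $\Omega$ of states. A state specifies types, preferences and an initial matching, as well as any reports, messages and random draws.

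\head{Types and Preferences} At state $\omega$, worker $j$ has a type $w_\omega(j)\in\{1,\dots,L\}$, where $L\ge2$. Every firm prefers higher types and is indifferent between equal ones. Worker $j$ derives an arbitrary utility $v_j(i,\omega)$ from firm $i$. We omit $\omega$ when it is clear. A pair $(i,j)$ \emph{blocks} $\mu$ at $\omega$ if each strictly prefers the other to the partner under $\mu$, and $\mu$ is \emph{stable} at $\omega$ if no pair blocks it. These terms always refer to the true preferences.

The market is \emph{assortative} if firms also have types $f_\omega(i)$ and workers rank firms by type. The stable matchings are then the positively assortative ones. If types on each side are distinct, there is exactly one, denoted by $\mu^A$.

\head{Trials} Take a matching $\mu$ and a pair $(i,j)$ that is not matched. Throughout, we write $j'=\mu(i)$ and $i'=\mu(j)$.

\begin{defn}\label{trial}
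A \textbf{trial} of $(i,j)$ replaces the couples $(i,j')$ and $(i',j)$ by $(i,j)$ and $(i',j')$. It is \textbf{durable} if each former couple has a member who strictly prefers the new partner. Otherwise it is undone and $\mu$ is restored. An agent \textbf{gains} (\textbf{loses}) if the trial is durable and the new partner is strictly better (worse) than the old one.
\end{defn}

With strict preferences, a trial is undone exactly when a former couple blocks the new matching. Both members of that couple know that they block, since each has been matched with both partners concerned. Ties are resolved in favor of the former couple.

\begin{lemma}\label{signs}
Consider a trial of $(i,j)$ at a given state.
\begin{itemize}
\item[(a)] Firm $i$ gains if and only if $(i,j)$ blocks. In that case $j$ gains too.
\item[(b)] If $j$ loses, so does $i$. If $i$ loses, then $w(j)<w(j')$ and $(i',j')$ blocks.
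\item[(c)] In an assortative market, the trial is durable if and only if $(i,j)$ or $(i',j')$ blocks. Both $i$ and $j$ gain in the first case, and both lose in the second.
\end{itemize}
\end{lemma}

\begin{proof}
(a) If $(i,j)$ blocks, then each former couple has a member who prefers the new partner, so the trial is durable and both gain. If $i$ gains, then $w(j)>w(j')$ and $i'$ is worse off. Durability requires that $j$ strictly prefer $i$, so $(i,j)$ blocks.

(b) If $j$ loses, durability requires that $i'$ strictly prefer $j'$. Thus $w(j)<w(j')$ and $i$ loses. If $i$ loses, then $w(j)<w(j')$, so $i'$ strictly prefers $j'$. Durability requires that $j'$ strictly prefer $i'$.

(c) Durability means that [$w(j)>w(j')$ or $f(i')>f(i)$] and [$w(j')>w(j)$ or $f(i)>f(i')$]. Equivalently, $w(j)-w(j')$ and $f(i)-f(i')$ are both positive or both negative.
\end{proof}

Part (a) shows that the trial of a blocking pair is never undone. Under complete information, the pairs in which both members gain from a trial are exactly the usual blocking pairs.

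\head{Rematching} The dates $d=1,2,\dots$ are assigned to the $n^2$ firm-worker pairs in a fixed cyclic order. A \emph{round} consists of $n^2$ consecutive dates. At a date of $(i,j)$, if the two are not matched, the firm may make an offer and the worker may accept it. We refer to both actions as \emph{consenting}. An accepted offer leads to a trial. All decisions are functions of the state, and so is the matching $\mu^d$ at the end of date $d$. The initial matching is $\mu^0$. Gains and losses at date $d$ are computed from $\mu^{d-1}$.

\head{Information Structures} At the start of date $d$, agent $k$ has an information set $\Pi^d_k(\omega)\subseteq\Omega$ that contains $\omega$. We require only that all states in this set agree on
\begin{itemize}
\item the matchings $\mu^0,\dots,\mu^{d-1}$,
\item the type of the worker in $k$'s current couple, and
\item the earlier offers that $k$ has made or received.
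\end{itemize}
Agents may know more than this. A worker who receives an offer at date $d$ restricts her information set to the states at which that offer is made.

\subsection{Admissible Behavior}

An agent who has to decide \emph{may gain} (\emph{may lose}) if the agent gains (loses) from the trial at some state in the current information set.

\begin{assumption}\label{adm}
Behavior is \textbf{admissible}: at every state and every decision,
\begin{itemize}
\item[(A1)] an agent who may lose and cannot gain does not consent;
\item[(A2)] an agent who may gain and cannot lose consents.
\end{itemize}
\end{assumption}

These conditions exclude weakly dominated choices about the trial at hand. They are common knowledge because they hold at every state. An agent who may both gain and lose can do anything, so the assumption covers optimists, pessimists, and Bayesians with different priors. As in the literature on paths to stability, agents do not look ahead to later dates.

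\begin{obs}\label{exist}
Admissible behavior always exists. Start from any initial information, and let agents learn from the matchings, the offers and their partners. Proceeding date by date, let an agent consent exactly when (A2) requires it. Under this rule no agent ever loses from a trial to which that agent has consented.
\end{obs}

\section{Sorting by Reversible Blocking}

\begin{theorem}\label{main}
Suppose that behavior is admissible. Then the following hold at every state.
\begin{itemize}
\item[(a)] If $(i,j)$ blocks $\mu^d$, then $i$ or $j$ changes partner within the next $\lfloor L^2/4\rfloor$ rounds.
\item[(b)] The matching changes finitely many times, and the final matching is stable.
\item[(c)] In an assortative market in which $\mu^0$ has $B$ blocking pairs, an assortative matching is reached within $B\lfloor L^2/4\rfloor$ rounds and is never left. Here $B\le n(n-1)/2$.
\end{itemize}
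\end{theorem}

The proof is in Appendix A. It combines two inductions that run in opposite directions, both visible in Example \ref{ex2}.

The first concerns the worker and runs downward in types. By Lemma \ref{signs}, she can lose only if the firm that approaches her loses too, and this requires that its present worker be better than she is. Such a firm makes an offer only in the hope that she is better still. Each refusal removes the best of these hopes. A long enough run of offers therefore convinces her that she is safe.

The second concerns the firm and runs upward. A firm can lose only if the \emph{other} pair blocks, and the firm in that pair holds a lower type than it does. Hence the blocking firms that hold the lowest type are safe, and keep making offers until they are accepted. When enough time has passed without a change, those states are excluded and the next firms become safe.

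Since ties are allowed, the theorem also covers markets with unequal numbers of firms and workers, provided that everybody prefers being matched. Represent a vacancy by a dummy worker of a new lowest type who is indifferent among firms, and unemployment by a dummy firm that no worker strictly prefers to any firm. Dummies can never gain, so it is admissible for them never to consent.

\subsection{The Speed of Sorting}

The two inductions are nested, and in general they cannot be run side by side.

\begin{prop}\label{slow}
For every $L\ge2$, there is an assortative market with two couples and admissible behavior in which, at some state, the initial matching is blocked and remains unchanged for $\lfloor (L-2)^2/4\rfloor$ rounds.
\end{prop}

The construction is in Appendix B. In it, the initial matching is commonly known to be negatively assortative. The delay arises because nobody knows which pair would benefit from correcting it.

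\subsection{Matching Mechanisms}

Let the initial matching now be chosen by a \emph{mechanism}. Firms and workers report types, and the mechanism selects $\mu^0$ and makes announcements as a function of the reports. Reports are part of the state and need not be truthful. Following Dimitrov and Majumdar (2025), we regard a misreport as successful only if the better partner that it secures can be kept.

An agent who expects to fare badly in the end might also try to obstruct rematching. To address this, we let the firm take one more step of reasoning. Say that worker $j$ is \emph{bound to refuse} at $\omega$ and date $d$ if she loses at $\omega$ and gains at no state in $\Pi_j^d(\omega)$. By (A1), she would indeed refuse. The additional condition is
\begin{itemize}
\item[(A3)] a firm makes an offer if it may gain and the worker is bound to refuse at every state in its information set at which it loses.
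\end{itemize}
Observation \ref{exist} remains true if firms make offers exactly when (A3) requires them.

\begin{theorem}\label{impl}
Consider an assortative market in which types on each side are distinct at every state, and fix any mechanism.
\begin{itemize}
\item[(a)] If behavior is admissible, then, whatever the reports, $\mu^A$ is reached within $\frac{n(n-1)}2\lfloor L^2/4\rfloor$ rounds and is never left.
\item[(b)] Let $C\subseteq I\cup J$. Suppose only that (A1)--(A3) hold, at every state, at the dates of pairs with no member in $C$. Then the matching is eventually constant. Either it equals $\mu^A$, or some member of $C$ ends with a strictly worse partner than under $\mu^A$.
\item[(c)] Suppose that the mechanism matches assortatively by reports and announces the report profile to everybody, and that no report is ever below the true type. Suppose also that workers observe their employers' types and that agents consent only when they may gain. Then no trial occurs at a state with truthful reports.
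\end{itemize}
\end{theorem}

The proof is in Appendix C. By part (a), the assortative rule is implementable with private information on both sides, even if the mechanism announces nothing. Part (b) says that farsighted agents cannot exploit the shortsightedness of the others. It holds because, in an assortative market, a blocking pair can resolve its doubts without relying on anybody else's rationality. Part (c) identifies what the mechanism contributes. Rematching determines the final allocation, and truthful reports deliver that allocation at once, with no turnover.

\section{Costly Trials}

Weak dominance is sensitive to costs. If an offer is slightly costly, a firm that expects a refusal will not make one. We therefore ask the question usually asked of Bayesian stability: does a pair have a self-enforcing way to rematch?

Consider an assortative market with finite $\Omega$, in which utilities are strictly increasing in the partner's type. Fix a matching $\mu$ and a pair $(i,j)$ that is not matched. The firm's information is a partition $X$ of $\Omega$, and $w(j')$ is constant on each of its cells. The worker's information is a partition $Y$, and $w(j)$ is constant on each of its cells. Let $g_k(\omega)$ be the change in the utility of $k\in\{i,j\}$ from the trial, which is zero if the trial is undone.

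In the \emph{consent game}, the two agents share a prior on $\Omega$ and decide simultaneously whether to consent. Agent $k$ receives $g_k(\omega)$ if both consent and zero otherwise, plus a \emph{friction}. Frictions may have either sign and may depend on the state and on both decisions. They can represent the cost of an offer or of a move, or the benefit that a low type draws from a brief match with a high one.

\begin{theorem}\label{cost}
Fix $\Omega$, the utilities, $\mu$, $(i,j)$, $X$ and $Y$ as above. For every $\gamma>0$ there are $\varepsilon,\eta>0$ with the following property. For every prior under which $(i,j)$ blocks $\mu$ with probability at least $\gamma$, and all frictions of absolute value at most $\varepsilon$, the consent game has a Bayesian equilibrium in which, with probability at least $\eta$, both agents consent and both gain.
\end{theorem}

The proof is in Appendix D. Call $\mu$ \emph{Bayesian stable} if no pair has an equilibrium in which both members consent and gain with positive probability. Applying the theorem to each pair shows that, as frictions vanish, the probability that a Bayesian stable matching fails to be assortative tends to zero. For a given finite state space and given utilities, the convergence is uniform over priors.

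This is false when exchanges are final, even without frictions. In Example \ref{ex1}, if $j_2$ consents with positive probability, then $i_1$ consents at both $(3,1)$ and $(1,1)$. If the latter state is sufficiently more likely than the former, $j_2$ strictly prefers to refuse.

\section{Concluding Remarks}

We have shown that, without transfers, private information on both sides need not prevent sorting. What matters is whether agents treat a rematch as final. Once they foresee that former couples can reunite, a worker can be hurt by an offer only if the firm that makes it is hurt too. A common ranking of workers then lets their remaining doubts be resolved one type at a time.

The common ranking cannot be dropped. Our last example shows that Theorem \ref{main} can fail as soon as two firms disagree about two types. Definition \ref{trial} and Assumption \ref{adm} apply to it without change.

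\begin{example}
The couples are $(i_1,j_1)$ and $(i_2,j_2)$, and workers' types are commonly known. Firm $i_1$ prefers the type of $j_2$, while $i_2$ prefers the type of $j_1$. Every trial is therefore durable. Firm $i_2$ is known to be of type $s$. Firm $i_1$ is of type $s'$ or $s''$, which only its own couple observes. Worker $j_1$ has the ranking $s''\succ s'\succ s$, and $j_2$ has the ranking $s''\succ s\succ s'$.

Let both firms make offers in every round at both states, and let both workers always refuse. This is admissible: the firms gain for sure, $j_1$ loses for sure, and $j_2$ gains at $s''$ but loses at $s'$. Nothing is ever learned, and at $s''$ the pair $(i_1,j_2)$ blocks forever.
\end{example}

Theorem \ref{impl}(b) shows that farsighted agents cannot profit when the others behave as we have assumed. Whether every equilibrium sorts when all agents are farsighted is a question that we leave open.

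\appendix
\section*{Appendix}

\section{Proof of Theorem \ref{main}}

Fix a date $d_0\ge0$ and two couples $(i,j')$ and $(i',j)$. A state is \emph{quiet at} $d\ge d_0$ if both couples belong to each of $\mu^{d_0},\dots,\mu^d$. By our requirements on information, if $\omega$ is quiet at $d-1$, then so is every state in $\Pi_k^d(\omega)$. Blocking, gains and losses always refer to these two couples. Rounds are counted from date $d_0+1$, and round $0$ ends at $d_0$. Put
\[
h(a)=\left\lceil \frac{L-a}{2}\right\rceil,\qquad K_0=0,\qquad K_a=h(1)+\dots+h(a).
\]
Note that $K_{L-1}=\sum_{m=1}^{L-1}\lceil m/2\rceil=\lfloor L^2/4\rfloor$.

\begin{lemma}\label{persist}
Suppose that (A1) and (A2) hold at the dates of $(i,j)$. Let $d_1<\dots<d_m$ be such dates, all later than $d_0$. If $\omega$ is quiet at $d_m$, the pair $(i,j)$ blocks at $\omega$, and $i$ makes offers at $d_1,\dots,d_m$ at $\omega$, then $w_\omega(j)\le L-2m$.
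\end{lemma}

\begin{proof}
We use induction on $m$, the case $m=0$ being trivial. Let $m\ge1$. Worker $j$ refuses at $d_m$, for otherwise the trial would be durable and $\omega$ would not be quiet. She may gain, because she gains at $\omega$. By (A2), her information set after the offer contains a state $\omega'$ at which she loses. At $\omega'$ she has the same type, the firm makes offers at $d_1,\dots,d_m$, and the state is quiet at $d_m-1$. By Lemma \ref{signs}(b), the firm loses at $\omega'$ and
\[
w_{\omega'}(j')\ge w_\omega(j)+1 .
\]
Since the firm makes an offer at $\omega'$ at date $d_m$, (A1) gives a state $\omega''\in\Pi_i^{d_m}(\omega')$ at which it gains. By Lemma \ref{signs}(a), $(i,j)$ blocks at $\omega''$. The firm knows the type of $j'$, so
\[
w_{\omega''}(j)\ge w_{\omega''}(j')+1=w_{\omega'}(j')+1\ge w_\omega(j)+2 .
\]
Moreover, $\omega''$ is quiet at $d_{m-1}$, and at $\omega''$ the firm makes offers at $d_1,\dots,d_{m-1}$. The induction hypothesis gives $w_{\omega''}(j)\le L-2(m-1)$. Hence $w_\omega(j)\le L-2m$.
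\end{proof}

\noindent\textsc{Part (a).} We prove the following for $a=0,\dots,L-1$.

\medskip
\noindent\textsc{Statement} $S(a)$. \emph{If $\omega$ is quiet at the end of round $K_a$, and $(i,j)$ or $(i',j')$ blocks at $\omega$, then $\min\{w_\omega(j),w_\omega(j')\}>a$.}

\medskip
Statement $S(0)$ is trivial. Assume $S(a-1)$ and suppose that $\omega$ violates $S(a)$. The two pairs play symmetric roles, so let $(i,j)$ block at $\omega$. Then $w_\omega(j')<w_\omega(j)$, and $S(a-1)$ forces $w_\omega(j')=a$.

Consider any of the $h(a)$ dates $d$ of $(i,j)$ in rounds $K_{a-1}+1,\dots,K_a$. The firm may gain, since it gains at $\omega$. Suppose that it loses at some $\omega'\in\Pi_i^d(\omega)$. By Lemma \ref{signs}(b), $(i',j')$ blocks at $\omega'$ and $w_{\omega'}(j)<w_{\omega'}(j')=a$. As $\omega'$ is quiet at the end of round $K_{a-1}$, this contradicts $S(a-1)$. So the firm cannot lose, and by (A2) it makes an offer at each of these dates. Lemma \ref{persist} now yields
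\[
w_\omega(j)\le L-2h(a)\le a=w_\omega(j'),
\]
a contradiction. This proves $S(a)$.

Blocking requires $w(j)\ne w(j')$, so the smaller type is at most $L-1$. By $S(L-1)$, no state at which $(i,j)$ blocks is quiet at the end of round $\lfloor L^2/4\rfloor$. Since $d_0$ and the couples were arbitrary, part (a) follows.

\medskip
\noindent\textsc{Part (b).} Fix the state, and let $V_t(\mu)$ be the sum of the utilities of the workers of type $t$. Consider a durable trial. If the two workers have different types, the former employer of the higher one is worse off, so she must be strictly better off. If they have the same type, neither firm is better off, so both workers must be. In either case $(V_L,\dots,V_1)$ rises lexicographically. There are finitely many matchings, and hence finitely many changes. By part (a), the final matching has no blocking pair.

\medskip
\noindent\textsc{Part (c).} Blocking pairs correspond one-to-one to pairs of couples that are strictly and oppositely ordered by firm type and by worker type. Thus $B\le n(n-1)/2$. By Lemma \ref{signs}(c), a durable trial replaces couples of types $(s,t')$ and $(s',t)$, where $s>s'$ and $t>t'$, by $(s,t)$ and $(s',t')$. This removes the blocking pair between them. A third couple of types $(\sigma,\tau)$ forms
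\[
N(s,t)=\mathbf 1[s>\sigma]\,\mathbf 1[t<\tau]+\mathbf 1[s<\sigma]\,\mathbf 1[t>\tau]
\]
blocking pairs with a couple of types $(s,t)$. Each term is the product of a monotone function of $s$ and an oppositely monotone function of $t$. Therefore
\[
N(s,t)+N(s',t')\le N(s,t')+N(s',t).
\]
So every durable trial lowers the number of blocking pairs, whatever the agents' behavior, and none is possible at an assortative matching. Part (a) completes the proof. \qed

\section{Proof of Proposition \ref{slow}}

Define $h(a)$ as above for $0\le a\le L$, and note that $h(a+1)=h(a-1)-1$. Let $D_1=0$ and $D_{k+1}=D_k+h(k)-1$ for $k<L$. This sequence is nondecreasing, and
\[
D_{L-1}=\sum_{m=1}^{L-2}\lfloor m/2\rfloor=\lfloor (L-2)^2/4\rfloor .
\]
A \emph{label} is a pair $(a,k)$ with $1\le k\le a\le L$. A couple with this label has a worker of type $a$ and a firm of type $L+1-a$. A state assigns labels to the two initial couples so that the workers' types differ by exactly one. Every trial from the initial matching is then durable. The firm of the couple with the lower worker gains from its trial, as does the worker it approaches. The other two agents lose.

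A firm knows its couple's label, and a worker knows her couple's types. Beyond that, agents observe only the matchings and their own offers. After a trial the state is revealed, the matching is assortative, and nobody makes an offer. Until then, behavior is as follows.
\begin{itemize}
\item A firm with label $(a,k)$ makes offers exactly in rounds $D_k+1,\dots,D_k+h(a)$.
\item A worker of type $b$ accepts only the $h(b-1)$-th offer that she receives.
\end{itemize}
If the label with the lower type is $(a,k)$, the last offer of that firm is accepted, in round $D_k+h(a)$. The other firm makes at most $h(a+1)<h(a-1)$ offers, and all are refused. In particular, at a state with labels $(L-1,L-1)$ and $(L,1)$, the matching is blocked and unchanged through round $D_{L-1}$. It remains to check admissibility before the trial.

Consider a firm with label $(a,k)$ in round $r$. If $r\le D_k$, then $a\ge k\ge2$. At the state where the other label is $(a-1,a-1)$, the trial occurs only in round $D_a+1>r$. So the firm may lose, and making no offer is admissible. If $D_k<r\le D_k+h(a)$, then $a<L$ and the firm cannot exclude the other label being $(a+1,1)$. It may gain, so an offer is admissible. In later rounds it knows that it holds the higher worker, and cannot gain.

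Consider a worker of type $b$ who receives her $m$-th offer. If $m=h(b-1)$, the offer comes from the couple of type $b-1$, so she gains and accepting is admissible. If $m<h(b-1)$, we must show that she may lose. This is clear if the other couple has type $b+1$. Otherwise its label is $(b-1,k)$ with $k\le b-1$. Then $1\le m\le h(b+1)$, and the current round is
\[
D_k+m\le D_{b-1}+h(b-1)-1=D_b .
\]
Take the state at which her couple has label $(b,b)$ and the other has label $(b+1,k)$. There she receives the same offers up to now, and the trial occurs only in round $D_b+h(b)>D_b$. She cannot exclude this state, and she loses at it. \qed

\section{Proof of Theorem \ref{impl}}

Part (a) is a special case of Theorem \ref{main}(c).

\medskip
\noindent\textsc{Part (b).} Use the notation of Appendix A, with $i,j\notin C$. We claim that, for $a=0,\dots,L-1$, if $\omega$ is quiet at the end of round $K_a$ and $(i,j)$ blocks at $\omega$, then $w_\omega(j')>a$. This is trivial for $a=0$. Assume it for $a-1$, and let $\omega$ violate it for $a$, so that $w_\omega(j')=a$.

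Let $d$ be a date of $(i,j)$ in rounds $K_{a-1}+1,\dots,K_a$, and suppose that the firm loses at $\omega'\in\Pi_i^d(\omega)$. By Lemma \ref{signs}(c), the worker loses at $\omega'$ and $w_{\omega'}(j)<a$. If she gained at some $\omega''\in\Pi_j^d(\omega')$, then $(i,j)$ would block at $\omega''$, with $w_{\omega''}(j')<w_{\omega''}(j)<a$. As $\omega''$ is quiet at the end of round $K_{a-1}$, this would contradict the induction hypothesis. So she is bound to refuse at $\omega'$. The firm gains at $\omega$, and by (A3) it makes offers at all $h(a)$ dates. Lemma \ref{persist} gives $w_\omega(j)\le a$, a contradiction. This proves the claim. Hence a pair outside $C$ cannot block for $\lfloor L^2/4\rfloor$ rounds without one of its members changing partner.

Every durable trial lowers the number of blocking pairs, so the matching is eventually equal to some $\mu$. Suppose that $\mu\ne\mu^A$, and let $(i,j)$ be the highest couple of $\mu^A$ that is not a couple of $\mu$. All higher agents are matched among themselves, so both $i$ and $j$ have strictly worse partners under $\mu$ than under $\mu^A$. They block $\mu$ forever, and therefore one of them belongs to $C$.

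\medskip
\noindent\textsc{Part (c).} At a state with truthful reports, $\mu^0=\mu^A$. Consider a pair $(i,j)$ that is not matched. If $w(j)<w(j')$, the firm knows $w(j')$ and knows that the type of $j$ is at most her report, which is lower. It cannot gain and makes no offer. If $w(j)>w(j')$, then $f(i)<f(i')$. The worker knows $f(i')$ and knows that the type of $i$ is at most its report, which is lower. She cannot gain and does not accept. \qed

\section{Proof of Theorem \ref{cost}}

Suppose that the theorem fails for some $\gamma$. Then for every $m$ there are a prior $P^m$ and frictions bounded by $1/m$ such that $(i,j)$ blocks with probability at least $\gamma$, but in every equilibrium both consent and gain with probability less than $1/m$. Passing to a subsequence, let $P^m\to P$.

For $x\in X$ and $y\in Y$, let $a(x)$ be the value of $w(j')$ on $x$ and $b(y)$ the value of $w(j)$ on $y$. Put
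\[
F_{xy}=\sum_{\omega\in x\cap y}P(\omega)g_i(\omega),\qquad
W_{xy}=\sum_{\omega\in x\cap y}P(\omega)g_j(\omega).
\]
By Lemma \ref{signs}(c), these two numbers have the same sign. Call $xy$ \emph{positive} or \emph{negative} accordingly. A positive pair has $a(x)<b(y)$, and a negative pair has $a(x)>b(y)$. Positive pairs exist, because blocking has positive probability under $P$. Call a cell \emph{idle} if it belongs to no positive pair, and let $x^*$ minimize $a(x)$ among the cells of $X$ that are not idle.

Let $p_x$ and $q_y$ be the probabilities of consenting. Under $P$ and without frictions, the advantages of consenting, weighted by the probability of the cell, are
\[
U_x=\sum_yF_{xy}q_y,\qquad V_y=\sum_xW_{xy}p_x .
\]
In the $m$-th game, the corresponding advantages $U^m_x$ and $V^m_y$ are continuous in $(p,q)$. They differ from $U_x$ and $V_y$ by at most some $\theta_m>0$, where $\theta_m\to0$.

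A \emph{solution} of a system of advantages is a profile in which each cell consents with probability one if its advantage is positive, and with probability zero if it is negative. The solutions of $(U^m,V^m)$ are Bayesian equilibria of the $m$-th game. Every continuous system has a solution: apply Brouwer's theorem to the map that adds the advantages to $(p,q)$ and projects back onto the unit cube.

Let $G(p,q)$ be the maximum of $p_xq_y$ over positive pairs. Choose $c\in(0,1]$ such that $c\,|X|\max|W_{xy}|$ is at most the smallest nonzero $|W_{xy}|$, and put $\delta=c^L$.

\medskip
\noindent\textsc{Step 1.} \emph{A solution $(p,q)$ of $(U,V)$ has $G(p,q)\ge\delta$ in each of the following cases: (i) $p_{x^*}=1$ and $p_x=0$ for every idle $x$; (ii) $G(p,q)>0$.}

\medskip
Suppose that $xy$ is positive, $p_x>0$ and $q_y<1$. Then $V_y\le0$, so the negative terms of $V_y$ offset $W_{xy}p_x$. Hence there is a cell $x'$ such that
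\begin{equation}\label{climb}
x'y\text{ is negative},\qquad p_{x'}\ge c\,p_x,\qquad a(x')>b(y)>a(x).
\end{equation}

In case (i), start from a positive pair $x^*y$. If $q_y=1$, stop. Otherwise take $x'$ from \eqref{climb}. It is not idle, since $p_{x'}>0$, so we can continue from a positive pair $x'y'$. The value of $a$ rises at each move. After fewer than $L$ moves we stop at a positive pair in which the worker consents with probability one and the firm with probability at least $c^L$.

In case (ii), choose a positive pair $xy$ with $p_xq_y>0$ for which $a(x)$ is smallest. Suppose that some $x\tilde y$ is negative with $q_{\tilde y}>0$. Then $V_{\tilde y}\ge0$ contains a negative term, so there is a positive pair $\tilde x\tilde y$ with $p_{\tilde x}>0$. But $a(\tilde x)<b(\tilde y)<a(x)$, contrary to the choice of $x$. Thus $U_x>0$ and $p_x=1$. Now proceed as before, keeping $q_y>0$ along the way. If $q_y<1$, take $x'$ from \eqref{climb}. As $p_{x'}>0$, we have $U_{x'}\ge0$, and this sum contains the negative term $F_{x'y}q_y$. So there is a positive pair $x'y'$ with $q_{y'}>0$, from which we continue. The procedure ends as in case (i).

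\medskip
\noindent\textsc{Step 2.} We add incentives that switch themselves off when they are not needed. Let $\varphi:[0,1]\to[0,1]$ be continuous, equal to $1$ on $[0,\delta/3]$ and equal to $0$ on $[2\delta/3,1]$. Modify $(U^m,V^m)$ by adding $2\theta_m\varphi(G(p,q))$ to the advantage of $x^*$ and subtracting the same amount from the advantage of every idle cell, on both sides. Let $(p^m,q^m)$ solve the modified system. Along a subsequence it converges to some $(p,q)$. The modified advantages converge uniformly to $(U,V)$, so $(p,q)$ solves $(U,V)$.

Suppose that $G(p,q)=0$. Then $\varphi(G(p^m,q^m))=1$ for large $m$. Every idle cell has a modified advantage of at most $-\theta_m$ and does not consent. If $x^*y$ is negative, then $y$ is idle, because a positive pair $xy$ would give $a(x)<b(y)<a(x^*)$. Thus the modified advantage of $x^*$ is at least $\theta_m$, and $p^m_{x^*}=1$. In the limit, case (i) of Step 1 applies and gives $G(p,q)\ge\delta$, a contradiction.

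So $G(p,q)>0$, and case (ii) gives $G(p,q)\ge\delta$. For large $m$ the modification therefore vanishes at $(p^m,q^m)$, which is an equilibrium of the $m$-th game. Take a positive pair $xy$ with $p_xq_y\ge\delta$, and a state $\omega\in x\cap y$ with $P(\omega)>0$ at which $(i,j)$ blocks. Both agents consent and gain with probability at least $P^m(\omega)p^m_xq^m_y$, whose limit is at least $\delta P(\omega)>0$. This contradicts the bound $1/m$. \qed

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Bikhchandani, S. (2017): Stability with one-sided incomplete information. \emph{Journal of Economic Theory} 168, 372--399.

Chen, Y.-C. and G. Hu (2020): Learning by matching. \emph{Theoretical Economics} 15, 29--56.

Chen, Y.-C. and G. Hu (2023): A theory of stability in matching with incomplete information. \emph{American Economic Journal: Microeconomics} 15, 288--322.

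Chwe, M. (1994): Farsighted coalitional stability. \emph{Journal of Economic Theory} 63, 299--325.

Dimitrov, D. and D. Majumdar (2025): Incomplete information and matching of likes: A mechanism design approach. arXiv:2512.18764.

Dutta, B. and R. Vohra (2005): Incomplete information, credibility and the core. \emph{Mathematical Social Sciences} 50, 148--165.

Gale, D. and L. Shapley (1962): College admissions and the stability of marriage. \emph{American Mathematical Monthly} 69, 9--15.

Geanakoplos, J. and H. Polemarchakis (1982): We can't disagree forever. \emph{Journal of Economic Theory} 28, 192--200.

Knuth, D. (1976): \emph{Mariages Stables}. Les Presses de l'Universit\'e de Montr\'eal.

Lazarova, E. and D. Dimitrov (2017): Paths to stability in two-sided matching under uncertainty. \emph{International Journal of Game Theory} 46, 29--49.

Liu, Q. (2020): Stability and Bayesian consistency in two-sided markets. \emph{American Economic Review} 110, 2625--2666.

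Liu, Q., G. Mailath, A. Postlewaite and L. Samuelson (2014): Stable matching with incomplete information. \emph{Econometrica} 82, 541--587.

Milgrom, P. (1981): Good news and bad news: Representation theorems and applications. \emph{Bell Journal of Economics} 12, 380--391.

Mishra, K. (2025): Information-credible stability in matching with incomplete information. arXiv:2510.22750.

Pomatto, L. (2022): Stable matching under forward-induction reasoning. \emph{Theoretical Economics} 17, 1619--1649.

Roth, A. and J. Vande Vate (1990): Random paths to stability in two-sided matching. \emph{Econometrica} 58, 1475--1480.

Shah, V., B. Ferguson and J. Marden (2024): Trial-and-error learning in decentralized matching markets. arXiv:2411.02377.

\endgroup
\end{document}
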